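# Joint Distributions of Arbitrarily Many Order Statistics on Graphs: A Dichotomy and an Algorithm for Dependent Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known algorithms for the joint distribution function of $d$ order statistics of $n$ general random variables take time exponential in $d$. We determine the dependency graphs on which this cost can be avoided if a small relative error is allowed. On a subgraph-closed class with bounded vertex cover number there is an approximation scheme polynomial in both $n$ and $d$. On every other subgraph-closed class it is NP-hard to decide whether the probability is positive. Independent pairs with different laws are already hard, and so are i.i.d. triples. For the remaining case of i.i.d. pairs we give a scheme that runs in time $n^{O(\log n)}$ for every $d$. It follows from our main technical result, a quasi-polynomial approximation scheme for weighted multigraphs with prescribed degrees. That problem contains both hafnians and contingency tables.

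## 1 Introduction

Write $X_{(1)}\le\dots\le X_{(n)}$ for the sorted values of real random variables $X_1,\dots,X_n$.

Goodness-of-fit tests and stepwise multiple testing procedures constrain many order statistics at once, often all $n$. The probabilities involved can be far too small for simulation, so one wants an exact value or a guarantee on the relative error. Galgana, Greenwald and Oyakawa [7] compute these probabilities for variables whose dependence is described by a graph. Their dynamic program improves that of Boncelet [3], but its tables still have $2^n$ entries when every rank is constrained.

**Main Contribution.** We determine when the exponential dependence on the number of ranks can be removed. The problem is the following.

**Definition 1.** Given ranks $\mathcal C=(c_1<\dots<c_d)$ in $[n]$ and thresholds $t_1\le\dots\le t_d$, let
$$F_{\mathcal C}(\mathbf t)=\mathbb P\big(X_{(c_1)}\le t_1,\dots,X_{(c_d)}\le t_d\big).$$
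An *approximation scheme* for a quantity is a randomized algorithm that returns it within a factor $1\pm\varepsilon$ with probability at least $3/4$. It is an *FPRAS* if its running time is polynomial in $1/\varepsilon$ and the input length $L$.

A *Markov random field* on a graph has probabilities proportional to a product of vertex and edge potentials. These are given as nonnegative rational tables over a finite list of values, which is part of the input.

**Theorem 1.** *Let $\mathcal G$ be a class of graphs closed under subgraphs, and consider Markov random fields on graphs in $\mathcal G$.*

*(a) If $\mathcal G$ has bounded vertex cover number, then $F_{\mathcal C}(\mathbf t)$ has an FPRAS, with $d$ part of the input.*

*(b) Otherwise it is NP-hard to decide whether $F_{\mathcal C}(\mathbf t)>0$.*

The obstruction is a large matching, that is, many dependent pairs. In paired data, however, the pairs usually share one law, and this changes the answer.

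**Theorem 2.** *Suppose that the sample is a union of independent clusters.*

*(a) Let the clusters be identically distributed pairs, with any dependence inside a pair, together with single variables with arbitrary laws. Then $F_{\mathcal C}(\mathbf t)$ has an approximation scheme running in time $n^{O(\log n)}\,\mathrm{poly}(L,1/\varepsilon)$, for every $d\le n$.*

*(b) For pairs with different laws, and for identically distributed triples, it is NP-hard to decide whether $F_{\mathcal C}(\mathbf t)>0$.*

| Cluster size | One common law | Arbitrary laws |
|---|---|---|
| 1 | exact, polynomial [8] | FPRAS |
| 2 | quasi-polynomial scheme | NP-hard |
| 3 | NP-hard | NP-hard |

Theorem 1(a) is a short deduction from a recent theorem of Chen and Liu [4], and the hardness proofs are also short. Most of the paper proves Theorem 2(a). We do not obtain polynomial time there.

Section 2 reduces Theorem 2(a) to counting multigraphs, and Section 3 reviews earlier work. Section 4 solves the counting problem. Section 5 treats general graphs and proves the lower bounds, and Section 6 concludes.

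## 2 The Combinatorial Problem

The thresholds cut the line into bins $1,\dots,d+1$, where bin $j$ is $(t_{j-1},t_j]$ with $t_0=-\infty$ and $t_{d+1}=\infty$. Let $C_j$ be the number of variables in bin $j$. Put $c_0=0$, $c_{d+1}=n$ and $\delta_j=c_j-c_{j-1}$. As in [7], imagine that bin $j$ keeps $\delta_j$ balls and spills the rest into the next bin. The amount spilled is
$$h_j=C_1+\dots+C_j-c_j,$$
and $F_{\mathcal C}(\mathbf t)$ is the probability that $h_1,\dots,h_d$ are all nonnegative. We will treat each $h_j$ as the multiplicity of an edge.

Let $V$ be a finite set and let $E$ consist of all unordered pairs $uv$, loops included. We identify an edge with its unit vector in $\mathbb Z^E$. The degree map $\partial$ is the linear map with $\partial(uv)=\mathbf 1_u+\mathbf 1_v$.

**Definition 2.** For $b\in\mathbb Z^V$ and weights $w\in\mathbb R_{\ge0}^E$, let
$$\Omega(b)=\{x\in\mathbb Z_{\ge0}^E:\partial x=b\},\qquad w^x=\prod_e w_e^{x_e},\qquad Z_w(b)=\sum_{x\in\Omega(b)}w^x,$$
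with $0^0=1$. When $Z_w(b)>0$, let $\pi_w(x)=w^x/Z_w(b)$.

**Theorem 3.** *For nonnegative degrees $b$ with sum $N$ and nonnegative rational weights $\lambda$, there is an approximation scheme for $Z_\lambda(b)$ running in time $N^{O(\log N)}\mathrm{poly}(L,1/\varepsilon)$. If $Z_\lambda(b)>0$, one can sample within total variation $\varepsilon$ of $\pi_\lambda$ in the same time.*

**Proof of Theorem 2(a) from Theorem 3.** Let there be $m$ pairs. The input consists of the probability $p_{ij}$ that single variable $i$ lands in bin $j$, and the probability $q_{jj'}$, for $j\le j'$, that a pair occupies bins $j$ and $j'$ in some order. Build the following graph, giving weight zero to all edges not listed.

- Each bin has a vertex $\beta_j$. Its degree is $\delta_j+n$ for $j\le d$, and $\delta_{d+1}$ for $j=d+1$.
- Each single variable has a vertex of degree 1, joined to $\beta_j$ with weight $p_{ij}$.
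- For $j\le d$, a spill vertex of degree $n$ is joined with weight 1 to $\beta_j$ and to $\beta_{j+1}$. Call the two multiplicities $n-h_j$ and $h_j$.
- For $j\le j'$, there are $R=n^2$ paths of length three from $\beta_j$ to $\beta_{j'}$, each with two new inner vertices of degree $n$. The weights along a path are $q_{jj'}/R,1,1$.

The multiplicities along a path have the form $k,n-k,k$. Let $y_{jj'}$ be the sum of $k$ over the $R$ paths, and let $C_j$ be the degree that $\beta_j$ receives from single variables and paths. The degree constraints at the bins read $C_j+h_{j-1}-h_j=\delta_j$, with $h_0=h_{d+1}=0$. They hold exactly when $\sum y_{jj'}=m$ and $h_j=C_1+\dots+C_j-c_j$, which must be nonnegative.

The paths with total $y=y_{jj'}$ contribute
$$\binom{y+R-1}{y}\Big(\frac{q_{jj'}}R\Big)^{y}=\frac{q_{jj'}^{\,y}}{y!}\prod_{i=0}^{y-1}\Big(1+\frac iR\Big).$$
The pair counts are multinomial, so $F_{\mathcal C}(\mathbf t)=m!\,Z_\lambda(b)\,\mathbb E_{\pi_\lambda}[\chi]$, where
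$$\chi=\prod_{j\le j'}\prod_{i=0}^{y_{jj'}-1}(1+i/R)^{-1}\in[1/2,1].$$
Theorem 3 estimates $Z_\lambda(b)$ and supplies the samples needed to estimate $\mathbb E[\chi]$. Finally, $N=O(d^2n^3)$. ∎

## 3 Related Works

### 3.1 Exact Algorithms

For independent variables, Bapat and Beg [2] express $F_{\mathcal C}$ as a sum of permanents. The dynamic programs in [3, 7, 12] are polynomial for fixed $d$, and the one in [8] is polynomial in $n$ and $d$ for independent variables from a fixed number of populations. The tables in [7] have $\prod_{j\le d}(1+\delta_j)$ entries, times a factor that depends on the graph. To our knowledge, no earlier method for dependent pairs gives a relative error guarantee in time subexponential in $d$.

### 3.2 Chen and Liu's Algorithm

OpenAI [15] and Chen and Liu [4] gave an FPRAS for the common bases of two matroids. We use the following weighted form, and only in Section 5.1.

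**Theorem (Chen and Liu [4, Theorem 1.6]).** *Let $\mu,\nu:2^U\to\mathbb R_{\ge0}$ be given by evaluation oracles, and suppose their generating polynomials are log-concave on the positive orthant. For each function, assume we are given a set in its support and a bound on the ratio between its nonzero values. Then $\sum_S\mu(S)\nu(U\setminus S)$ has an approximation scheme polynomial in $|U|$, $1/\varepsilon$ and the logarithms of these bounds.*

Bipartite instances of Definition 2 are weighted contingency tables and fall within this framework; see also [17]. Dependent pairs produce odd cycles.

### 3.3 Perfect Matchings in General Graphs

When all degrees equal 1, $Z_\lambda(b)$ is a hafnian. The FPRAS of Jerrum, Sinclair and Vigoda [11] for bipartite perfect matchings was extended to general graphs by OpenAI [16], and Liu and Meng [14] simplified the proof. This does not give Theorem 3. Splitting vertices into copies counts a multigraph with an extra factor $1/\prod_e x_e!$, which varies exponentially, whereas every spill $h_j$ must have weight 1. Their analysis also uses the unique decomposition of two matchings into alternating cycles, which multigraphs lack.

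We borrow three ideas from this work: annealing with learned weights [11], completing the weights to nearly ultrametric ones [16], and comparing weights by counting edges inside a tree of intervals [14]. Tuning weights by sampled gradients of a convex function appears in [4].

### 3.4 Couplings

Our replacement for the cycle decomposition is Lemma 1 below. Its choice of edge follows the coupling of Chen and Gu [5] for edges of multiplicity at most one. Its inequality is of Prékopa–Leindler type, and monotone couplings were used to prove discrete inequalities of that type in [10, 18]. Leake and Mohammadi Yekta [13] prove log-concavity of lattice point counts for unimodular systems, a condition that odd cycles can violate. Our new step is to slide the range of an edge by one unit without revealing its multiplicity. This allows a walk to cross an edge, go around an odd cycle, and cross the same edge again.

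## 4 Our Solution

We first couple two multigraph distributions along an alternating walk. The coupling shows that if every edge appears reasonably often, then the weights are nearly ultrametric. It also shows that a Metropolis chain converges for such weights. We then anneal towards $\lambda$ while keeping every edge frequent.

In Sections 4.1–4.4 all weights $w_e$ are positive, all $b_v\ge1$, and $N$ is even.

### 4.1 Coupling Along a Walk

A *box* $I$ assigns to each edge a bounded closed interval $I_e\subset[0,\infty)$ of positive length. Its endpoints need not be integers. For $x\in\mathbb Z^E$ and $\varphi:\mathbb Z^E\to[0,\infty)$, define
$$I(x)=\prod_e\big|I_e\cap[x_e,x_e+1]\big|,\qquad Z_I(a)=\sum_{\partial x=a}w^xI(x),\qquad \|\varphi\|_I^2=\sum_xI(x)\varphi(x)^2 .$$
Let $\pi_{I,a}$ be the distribution proportional to $w^xI(x)$ on $\{\partial x=a\}$.

Fix degree vectors $a$ and $a'$. A *step* is a vector $\pm e$. The *residual* of a sequence of steps $g_1,\dots,g_i$ is $r=a'-a-\partial(g_1+\dots+g_i)$. A *rule* assigns to each sequence with $r\ne0$ a vertex $v$ with $r_v\neq0$. A *coloring* declares each step red or blue, as a function of the preceding steps only.

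**Lemma 1.** *Suppose that $Z_I(a),Z_I(a')>0$, and fix a rule. There is a finitely supported random sequence $(x;g_1,\dots,g_T)$ with the following properties.*

*(i) $x\sim\pi_{I,a}$, and $y=x+\sum_i g_i\sim\pi_{I,a'}$.*

*(ii) The sequence ends when the residual first vanishes. Until then, the next step is $\operatorname{sign}(r_v)\,e$, where $e$ is an edge at the vertex $v$ chosen by the rule.*

*(iii) For any coloring, let $z=x+\sum_{\rm red}g_i$ and $z'=x+\sum_{\rm blue}g_i$. Then for all $\varphi,\psi\ge0$,*
$$\sqrt{Z_I(a)Z_I(a')}\;\mathbb E\left[\frac{\varphi(z)\psi(z')}{\sqrt{w^xw^y}}\right]\le\|\varphi\|_I\|\psi\|_I. \tag{1}$$

**Proof.** Call $(e,k)$ a *cell* of $I$ if $|I_e\cap[k,k+1]|>0$. We use induction on the number of cells. If $a=a'$, take $T=0$; then (1) is the Cauchy–Schwarz inequality.

Otherwise let $v$ be the first vertex chosen by the rule, and suppose for now that $a'_v>a_v$. Some edge $e$ at $v$ has a strictly larger mean multiplicity under $\pi_{I,a'}$ than under $\pi_{I,a}$. In particular, $e$ has at least two cells. Write $I_e=[l,h]$, and let $I[J]$ be the box with $I_e$ replaced by $J$. Put
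$$\Phi(\xi)=\frac{Z_{I[[l,\xi]]}(a)}{Z_I(a)},\qquad \Psi(\zeta)=\frac{Z_{I[[l,\zeta]]}(a')}{Z_I(a')} .$$
Both functions are continuous, nondecreasing and piecewise linear, and both run from 0 to 1. Hence there is a polygonal path from $(l,l)$ to $(h,h)$, nondecreasing in each coordinate, on which $\Phi(\xi)=\Psi(\zeta)$. To obtain it, follow $\Phi^{-1}(p)\times\Psi^{-1}(p)$ as $p$ grows, crossing along the diagonal whenever this rectangle is not a point.

Cut the path into finitely many arcs of three types:

1. maximal excursions into $\{\zeta<\xi\}$;
2. maximal excursions into $\{\zeta>\xi+1\}$;
3. straight segments that lie in the strip $\{\xi\le\zeta\le\xi+1\}$ and in one unit square $[k,k+1]\times[k',k'+1]$.

For an arc, let $J$ and $J'$ be its two projections, and let $p$ be the common increase of $\Phi$ and $\Psi$ along it. Discard arcs with $p=0$, so that $J$ and $J'$ have positive length. Type 1 has $J'=J$, and type 2 has $J'=J+1$. In type 3, the midpoint of the segment shows that $k'-k\in\{0,1\}$. In every case there are $\sigma\in\{0,1\}$ and $\kappa>0$ with
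$$I[J'](x+\sigma e)=\kappa\, I[J](x)\quad\text{for all }x. \tag{2}$$

The box $I[J]$ has fewer cells than $I$. In type 3, $J$ has a single cell. In type 2, $J\subseteq[l,h-1]$ misses the top cell. Suppose that an arc of type 1 kept every cell. Then for each integer $k\in(l,h)$ it would contain a point $(k,\zeta)$ with $\zeta\le k$, so that $\Phi(k)\le\Psi(k)$. These two numbers are the probabilities of $\{x_e<k\}$ under $\pi_{I,a}$ and $\pi_{I,a'}$, which contradicts the choice of $e$.

Now choose an arc with probability $p$. If $\sigma=1$, output the step $e$. Then apply the induction hypothesis to $I[J]$, $a$ and $a'-\sigma\,\partial e$, continuing with the same rule. Call its endpoints $x$ and $\tilde y$, so that $y=\tilde y+\sigma e$. By the definition of $p$ and by (2),
$$p\,Z_I(a)=Z_{I[J]}(a),\qquad p\,Z_I(a')=Z_{I[J']}(a')=\kappa\, w_e^{\sigma}\,Z_{I[J]}(a'-\sigma\,\partial e). \tag{3}$$
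Given the arc, $x\sim\pi_{I[J],a}$ and $y\sim\pi_{I[J'],a'}$. Averaging over arcs gives (i), and (ii) holds by construction.

For (iii), the color of the first step does not depend on the arc, and by symmetry we may take it to be red. Then $z=\tilde z+\sigma e$ and $z'=\tilde z'$, where the tildes refer to the smaller instance. By (3), the induction hypothesis and (2), an arc contributes at most
$$\sqrt\kappa\,\|\varphi(\cdot+\sigma e)\|_{I[J]}\,\|\psi\|_{I[J]}=\|\varphi\|_{I[J']}\,\|\psi\|_{I[J]}$$
to the left side of (1). The intervals $J$ have disjoint interiors, and so do the intervals $J'$. Summing over arcs and applying Cauchy–Schwarz proves (1).

If $a'_v<a_v$, choose an edge at $v$ whose mean decreases. The same argument applies with excursions into $\{\zeta>\xi\}$ and $\{\zeta<\xi-1\}$, and with $\sigma\in\{0,-1\}$. ∎

Taking indicators of points in (1) shows that $I(z)>0$, and hence $z\ge0$, for every coloring. The sign of a step is determined by the preceding steps, so we may color exactly the negative steps red. Therefore
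$$x+\sum_{g_i\text{ negative}}g_i\ \ge\ 0. \tag{4}$$

### 4.2 Frequent Edges Force a Hierarchy

In this subsection all $b_v\ge2$, so $|V|\le N/2$. Write $H(uv)=Z_w(b-\mathbf 1_u-\mathbf 1_v)/Z_w(b)$, which is positive, and define $H(uvso)$ in the same way. Deleting one copy of $e$ shows that $\pi_w(x_e\ge1)=w_eH(e)$.

**Lemma 2.** *For all vertices $u,v,s,o$, not necessarily distinct,*
$$\sqrt{H(uv)H(so)}\le\sqrt{H(sv)H(uo)}+\sqrt{H(us)H(vo)}+\sqrt{H(uvso)}.$$

**Proof.** If $\{u,v\}$ meets $\{s,o\}$, the left side equals one of the first two terms on the right. Otherwise apply Lemma 1 with every $I_e=[0,N]$, with $a=b-\mathbf 1_u-\mathbf 1_v$, and with $a'=b-\mathbf 1_s-\mathbf 1_o$.

The rule follows a walk $u=v_0,v_1,\dots$ that alternately adds and removes an edge. After $i$ steps the residual is $\mathbf 1_v-\mathbf 1_s-\mathbf 1_o+(-1)^i\mathbf 1_{v_i}$. Stop the walk when $i$ is odd and $v_i=v$, or when $i$ is even and $v_i\in\{s,o\}$. Until then the residual at $v_i$ has sign $(-1)^i$, so the rule can choose $v_i$. Afterwards let the rule be arbitrary. Color the steps of the walk red and the later steps blue.

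The pair $(b-\partial z,\,b-\partial z')$ is then one of
$$(0,\ \mathbf 1_u+\mathbf 1_v+\mathbf 1_s+\mathbf 1_o),\qquad(\mathbf 1_s+\mathbf 1_v,\ \mathbf 1_u+\mathbf 1_o),\qquad(\mathbf 1_v+\mathbf 1_o,\ \mathbf 1_u+\mathbf 1_s).$$
In (1), take $\varphi(z)=\sqrt{w^z}\,\mathbf 1[\partial z=a_1]$ and $\psi(z)=\sqrt{w^z}\,\mathbf 1[\partial z=a_2]$. Since $z+z'=x+y$, this gives
$$\sqrt{Z_w(a)Z_w(a')}\;\mathbb P(\partial z=a_1,\ \partial z'=a_2)\le\sqrt{Z_w(a_1)Z_w(a_2)}.$$
Add the three cases and divide by $Z_w(b)$. ∎

**Definition 3.** The weights $w$ are *$P$-hierarchical* if there are positive numbers $\theta_v$ and a positive symmetric function $B$ such that, for all vertices $u,s,v$,
$$B(u,v)\ge\min\{B(u,s),B(s,v)\},\qquad \frac1P\le\frac{w_{uv}}{\theta_u\theta_vB(u,v)}\le1 .$$

**Lemma 3.** *If $\pi_w(x_e\ge1)\ge\eta$ for every $e\in E$, then $w$ is $(N^2/\eta^3)$-hierarchical.*

**Proof.** The number $w_{us}w_{vo}H(uvso)$ is a probability, so $H(uvso)\le\eta^{-2}H(us)H(vo)$. Fix $o$ and put
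$$\rho(u,v)=\sqrt{\frac{H(uv)}{H(uo)H(vo)}}.$$
Dividing Lemma 2 by $\sqrt{H(uo)H(vo)H(so)}$ gives
$$\rho(u,v)\le\frac2\eta\,\rho(u,s)+\rho(s,v). \tag{5}$$

Let $\rho^*(u,v)$ be the minimum of $\max_i\rho(u_{i-1},u_i)$ over all sequences $u=u_0,\dots,u_k=v$ with $k\ge1$. The minimum is attained with $k\le|V|$. The last term of (5) has coefficient one, so iterating (5) along the sequence gives $\rho^*\le\rho\le(N/\eta)\rho^*$.

Take $B=(\rho^*)^{-2}$ and $\theta_u=1/H(uo)$. Concatenating sequences gives the first condition in Definition 3. The second follows from $w_{uv}=\pi_w(x_{uv}\ge1)\,\theta_u\theta_v/\rho(u,v)^2$. ∎

### 4.3 Reversing a Closed Walk

Let $\ell=\lceil\log_2N\rceil$ and $K=8\ell+2$. Consider a closed walk $v_0,\dots,v_T=v_0$ of even length, with edges $e_i=v_{i-1}v_i$. Suppose that $x^\circ\geq 0$ and that
$$x=x^\circ+\sum_{i\text{ odd}}e_i,\qquad y=x^\circ+\sum_{i\text{ even}}e_i$$
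lie in $\Omega(b)$. Then $T\le N$. For $A\subseteq[T]$, put $z_A=x+\sum_{i\in A}(-1)^ie_i$ and $z'_A=z_{[T]\setminus A}$.

**Lemma 4.** *Let $w$ be $P$-hierarchical. For $0\le j\le T$ there are states $x_j,x_j'\in\Omega(b)$ and sets $A_j\subseteq[T]$, each a union of at most $\ell+1$ intervals, with $x_0=x$ and $x_T=y$, such that*
$$\|x_j-z_{A_j}\|_1\le K,\qquad \|x'_j-z'_{A_j}\|_1\le K,\qquad w^{x_j}w^{x'_j}\ge P^{-2\ell}w^xw^y,$$
*and $\|x_j-x_{j-1}\|_1\le K$ for $j\geq 1$.*

**Proof.** View the walk as a cycle of $T$ *positions*. Position $p$ carries the vertex $v_p$, and *link* $i$ joins positions $i-1$ and $i$ and has value $B(e_i)$.

*The tree.* Cut a link of least value, and let the resulting path be the root of a binary tree. Split each node $U$ that has at least two positions at an inner link of least value, and call that value $\beta(U)$. Thus $\beta$ does not decrease down the tree. Distinct positions $p,p'\in U$ satisfy $B(v_p,v_{p'})\ge\beta(U)$. It follows that every link, including the one cut first, has value $\beta(U)$ for the smallest node $U$ containing both its ends.

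List the positions in depth-first order, visiting the larger child first. Let $D_j$ consist of the first $j$ positions, and let $A_j$ be the set of links with both ends in $D_j$. Put $(x_0,x_0')=(x,y)$ and $(x_T,x'_T)=(y,x)$.

Now let $0<j<T$. The path from the root to the $(j+1)$st listed position enters a second child at most $\ell$ times, because each such move at least halves the node. So $D_j$ is a disjoint union of at most $\ell$ nodes, and $A_j$ has the stated form. Let $S$ be the set of boundary links of these nodes. Then $|S|\le2\ell$.

*The states.* Each link has a half at each of its two ends. The half of link $i$ at position $p$ is of the *first kind* if $i$ is odd and $p\notin D_j$, or if $i$ is even and $p\in D_j$. Otherwise it is of the *second kind*. Every position has one half of each kind.

A link outside $S$ has two halves of the same kind, and we keep it. Call the halves of links in $S$ *free*. Working up the tree, at each node pair its unpaired free halves of the same kind for as long as possible. Since $T$ is even, all free halves are eventually paired. The two kinds now form two perfect matchings of the positions. Read them as multigraphs on $V$ and add $x^\circ$ to obtain $x_j$ and $x'_j$, both in $\Omega(b)$.

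These states differ from $z_{A_j}$ and $z'_{A_j}$ only in the links of $S$ and the $|S|$ new edges, so both distances are at most $4\ell$. Since $|A_j\setminus A_{j-1}|\le2$, we also get $\|x_j-x_{j-1}\|_1\le K$.

*The weights.* We claim that at most two halves in any non-root node $U$ are matched outside $U$. This number is even, and at most one free half of each kind leaves $U$. That proves the claim if a boundary link of $U$ belongs to $S$.

Suppose that neither does. Then the two end positions of $U$ are both in $D_j$ or both outside it. Indeed, one of the chosen nodes that contains an end of $U$ either contains $U$ or shares a boundary link with it. So the two boundary halves in $U$ have the same kind exactly when $|U|$ is even. Since $U$ contains $|U|$ halves of each kind, it contains an even number of free halves of each kind, and none of them leaves $U$. This proves the claim.

Every node therefore contains at least as many edges of the two matchings as links of the cycle. If $U$ is the smallest node containing two given positions, then $\log\beta(U)$ equals $\log\beta(\text{root})$ plus the sum of the nonnegative terms $\log(\beta(U')/\beta(\text{parent of }U'))$ over the non-root nodes $U'\supseteq U$. Summing over edges shows that the product of $B$ over the two matchings is at least $\prod_iB(e_i)$.

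Cancel the kept links from this inequality. The new edges have the same endpoints as the links of $S$, counted with multiplicity, so the factors $\theta_v$ agree. Passing from $B$ to $w$ loses at most $P^{|S|}$. ∎

### 4.4 The Markov Chain

For $f:\Omega(b)\to\mathbb R$, define $\nabla f(u)\geq 0$ by
$$\nabla f(u)^2=\sum_{u'}\big(f(u)-f(u')\big)^2,$$
where $u'$ ranges over the states with $\|u-u'\|_1\le K$ and $w^{u'}\ge w^u$. Let $\mathcal E(f)=\mathbb E_{\pi_w}[(\nabla f)^2]$.

**Theorem 4.** *If $w$ is $P$-hierarchical, then for every $f$,*
$$\mathbb E_{\pi_w}|f-\mathbb E_{\pi_w} f|\le (NP)^{O(\ell)}\sqrt{\mathcal E(f)}.$$

**Proof.** Write $Z=Z_w(b)$, and reveal the multiplicities in a fixed order. For an edge $e$, let $\omega$ range over assignments to the earlier edges. Let $Z_{\omega k}$ be the total weight of the states that extend $\omega$ and have $x_e=k$, and let $f_{\omega k}$ be the mean of $f$ on these states. We omit terms with zero weight.

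Bound each martingale increment by pairwise differences, and use $2\sqrt{Z_{\omega k}Z_{\omega k'}}\le\sum_{i}Z_{\omega i}$. This gives
$$\mathbb E|f-\mathbb Ef|\le\frac1Z\sum_e\sum_{k>k'}\sum_\omega\sqrt{Z_{\omega k}Z_{\omega k'}}\;|f_{\omega k}-f_{\omega k'}|. \tag{6}$$
There are at most $N^4$ triples $(e,k,k')$. Fix one.

*The coupling.* Let the box $I^\omega$ give each earlier edge $e'$ the interval $[\omega_{e'},\omega_{e'}+1]$, give $e$ the interval $[k',k'+1]$, and give each later edge $[0,N]$. Apply Lemma 1 with $a=b-(k-k')\partial e$ and $a'=b$. Call its initial state $\tilde x$, and put $x=\tilde x+(k-k')e$. Then $x$ and $y$ have the two conditional laws in (6), and
$$\frac{Z_{I^\omega}(a)Z_{I^\omega}(a')}{w^{\tilde x}w^y}=\frac{Z_{\omega k}Z_{\omega k'}}{w^xw^y}. \tag{7}$$

We choose the rule so that its steps, together with the removals of the $k-k'$ spare copies of $e$, form one closed alternating walk. Begin by removing a spare copy $e=v_0v_1$. After $i$ moves, with $s$ spare copies left, the residual is
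$$s\,\partial e+\mathbf 1_{v_0}-(-1)^i\mathbf 1_{v_i}.$$

- If $i$ is odd, the residual at $v_i$ is positive. The rule chooses $v_i$, and an edge is added.
- If $i$ is even, $s>0$ and $v_i\in e$, we remove another spare copy.
- If $i$ is even, $s=0$ and $v_i=v_0$, the residual vanishes and the walk is closed.
- In the remaining cases the residual at $v_i$ is $-1$. The rule chooses $v_i$, and an edge is removed.

By (4), making all the removals from $x$ leaves a nonnegative vector. So Lemma 4 applies to this walk.

*The estimate.* Let $\mathcal A$ be the family of unions of at most $\ell+1$ intervals of $[N]$, so that $|\mathcal A|=N^{O(\ell)}$. Each $A\in\mathcal A$ defines a coloring: a step is red if its place in the walk belongs to $A$. That place is determined by the preceding steps. The resulting points $z(A),z'(A)$ of Lemma 1 are obtained from $z_{A\cap[T]},z'_{A\cap[T]}$ by subtracting at most $N$ copies of $e$.

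For $z\in\mathbb Z^E$, let $\mathcal N(z)$ be the set of states within distance $K$ of $z+se$ for some $0\le s\le N$. Each state lies in $\mathcal N(z)$ for at most $N^{O(\ell)}$ points $z$. Put
$$\varphi(z)^2=\sum_{u\in\mathcal N(z)}w^u\,\nabla f(u)^2,\qquad\psi(z)^2=\sum_{u\in\mathcal N(z)}w^u .$$
Charge each difference $|f(x_j)-f(x_{j-1})|$ to the lighter of its two states. By Lemma 4,
$$|f(x)-f(y)|\le2\sum_{j=0}^T\nabla f(x_j)\le2(N+1)P^{\ell}\sum_{A\in\mathcal A}\frac{\varphi(z(A))\,\psi(z'(A))}{\sqrt{w^xw^y}}.$$
Take expectations and apply (1) and (7) to each $A$:
$$\sqrt{Z_{\omega k}Z_{\omega k'}}\;|f_{\omega k}-f_{\omega k'}|\le(NP)^{O(\ell)}\|\varphi\|_{I^\omega}\|\psi\|_{I^\omega}.$$
The functions $I^\omega(\cdot)$ are at most 1 and have disjoint supports. By Cauchy–Schwarz,
$$\sum_\omega\|\varphi\|_{I^\omega}\|\psi\|_{I^\omega}\le\Big(\sum_z\varphi(z)^2\sum_z\psi(z)^2\Big)^{1/2}\le N^{O(\ell)}Z\sqrt{\mathcal E(f)}.$$
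Substituting into (6) finishes the proof. ∎

Our chain $\mathsf M_w$ moves from $u$ as follows. Add $K$ independent uniform elements of $\{0\}\cup\{\pm e:e\in E\}$ to obtain $u'$. If $u'\in\Omega(b)$, accept it with probability $\frac12\min\{1,w^{u'}/w^u\}$.

**Corollary 1.** *Let $w$ be $P$-hierarchical, and suppose that the initial law has density at most 3 with respect to $\pi_w$. After $(NP)^{O(\ell)}\delta^{-2}$ steps, the law of the chain is within total variation $\delta$ of $\pi_w$.*

**Proof.** The chain is lazy and reversible, and $\mathcal E(f)\le4(2|E|+1)^K\langle f,(1-\mathsf M_w)f\rangle_{\pi_w}$. The density at time $t$ is $f_t=\mathsf M_w^tf_0$. The spectrum lies in $[0,1]$, so
$$\langle f_t,(1-\mathsf M_w)f_t\rangle_{\pi_w}\le9\max_{0\le s\le1}s^{2t}(1-s)\le\frac9{2t}.$$
Apply Theorem 4 to $f_t$. ∎

### 4.5 Algorithm and Performance Analysis

We first normalize the instance. Whether $Z_\lambda(b)>0$ is a perfect matching problem on $b_v$ copies of each vertex $v$, which is decidable in polynomial time [6]. Assume that it is positive, and delete the vertices of degree 0. To each vertex $v$ of degree 1, attach a new vertex of degree 2 by an edge of weight 1, and raise $b_v$ by 2. This preserves $Z_\lambda(b)$.

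Now all $b_v\ge2$, so $|E|\le N^2/4$ and $|\Omega(b)|\le N^N$. Every state has $N/2$ edges, so we may rescale to have $\lambda\le1$. Let $\lambda_{\min}$ be the least positive weight, and put
$$\lambda_0=\lambda_{\min}^{N/2}N^{-N},\qquad\lambda^+_e=\max\{\lambda_e,\lambda_0\},\qquad\tau=\frac1{10N},\qquad\alpha=\frac1{10N^2}.$$
The states that use an edge with $\lambda_e=0$ contribute at most $N^N\lambda_0\le Z_\lambda(b)$ to $Z_{\lambda^+}(b)$. Hence $Z_{\lambda^+}(b)\le2Z_\lambda(b)$.

> **Algorithm 1. Annealing for weighted multigraphs**
>
> 1. Pair up the vertices of odd degree. Give weight $\gamma^2$ to loops, $\gamma$ to edges between partners, and 1 to all other edges. Start with $\gamma$ equal to the least power of $1+\tau$ above $N^N$, and divide it by $1+\tau$ until $\gamma=1$.
> 2. Repeatedly compute estimates $\hat\mu_e$ within $\alpha$ of the means $\mu_e=\mathbb E_{\pi_w}[x_e]$, and do the first of the following that applies.
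>    - (a) If $S=\{e:\hat\mu_e\le4\alpha\}$ is nonempty, multiply $w_e$ by $1+\tau$ for all $e\in S$.
>    - (b) If some $e$ has $\hat\mu_e\ge10\alpha$ and $w_e\ge(1+\tau)\lambda_e^+$, divide that $w_e$ by $1+\tau$.
>    - (c) Go to step 3.
> 3. Let $w^{(0)},\dots,w^{(r)}$ be all the weight vectors visited. Estimate by sampling each factor of
> $$Z_\lambda(b)=Z_{w^{(0)}}(b)\prod_{i<r}\mathbb E_{\pi_{w^{(i)}}}\Big[\big(w^{(i+1)}/w^{(i)}\big)^x\Big]\cdot\mathbb E_{\pi_{w^{(r)}}}\Big[\big(\lambda/w^{(r)}\big)^x\Big].$$

**Proof of Theorem 3.** We assume at first that all estimates in step 2 are accurate.

*Sampling.* Let $x^*$ be the state with one edge between each two partners and loops otherwise. Every odd vertex needs an edge that is not a loop, so under $w^{(0)}$ every other state is lighter than $x^*$ by a factor of at least $\gamma$. Thus $\pi_{w^{(0)}}(x^*)\ge1/2$.

Consecutive weight vectors differ in each coordinate by a factor of at most $1+1/N$. So consecutive distributions have density at most 3 with respect to each other. To sample from the current distribution, start at $x^*$ and run the chains for $w^{(0)},w^{(1)},\dots$ in turn, with fresh randomness. The errors in Corollary 1 add up along this sequence. It remains to show that the sequence is short and that all its members are $N^{O(1)}$-hierarchical. Those in step 1 are 1-hierarchical.

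*All edges stay frequent.* We show that $\mu_e\ge\alpha$ throughout step 2. Initially $w\equiv1$. A state without the edge $uv$ contains two distinct edge copies $us$ and $vt$, and we may replace them by $uv$ and $st$. This map is at most $|V|^2$ to one, so $\pi_w(x_{uv}\ge1)\ge1/N^2\geq\alpha$.

An update changes each mean by a factor of at most 3, and edges outside $S$ have $\mu_e\ge3\alpha$. So only edges of $S$, in case (a), need attention. Write $x(S)=\sum_{e\in S}x_e$. For $k\le N/2$ we have $(1+\tau)^k\le1+1.1k\tau$. Therefore the updated weights $w'$ satisfy
$$\frac{Z_{w'}(b)}{Z_w(b)}=\mathbb E\,(1+\tau)^{x(S)}\le1+5.5\,\tau\alpha|S|\le1+\tau. \tag{8}$$
For $e\in S$ we also have $\mathbb E[x_e(1+\tau)^{x(S)}]\ge(1+\tau)\mu_e$, so $\mu_e$ does not decrease. Hence $\pi_w(x_e\ge1)\ge\alpha/N$ at all times, and Lemma 3 gives $P=10^3N^{11}$.

*The number of updates.* Consider
$$\mathcal L(w)=\log Z_w(b)-7\alpha\sum_e\log w_e .$$
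By (8), case (a) lowers $\mathcal L$ by at least $\alpha\tau$. In case (b) we have $\mu_e\ge9\alpha$. Since $(1+\tau)^{-k}\le1-k\tau/1.1$ for $k\le N/2$, the term $\log Z_w(b)$ falls by at least $8\alpha\tau$. So $\mathcal L$ again falls by at least $\alpha\tau$.

Initially $\mathcal L\le N\log N$. For a lower bound, note that $w\ge\lambda^+$ throughout, and let $W=\max\{1,\max_ew_e\}$. Every edge belongs to some state, so $Z_w(b)\ge W\lambda_0^{N/2}$. Since $7\alpha|E|<1$, we get $\mathcal L\ge\frac N2\log\lambda_0$. Hence $r=\mathrm{poly}(N,L)$, and all weights have polynomial bit length.

*The output.* When step 2 ends, every edge has $\mu_e\le11\alpha$ or $w_e<(1+\tau)\lambda_e^+$. A sample avoids all edges of the first sort with probability at least $29/40$. Therefore $Z_{\lambda^+}(b)\ge Z_w(b)/2$, and so $Z_\lambda(b)\ge Z_w(b)/4$.

Each expectation in step 3 is thus the mean of a variable in $[0,2]$, and that mean is at least $1/4$. The same holds for $\pi_{w^{(0)}}(x^*)$, which determines $Z_{w^{(0)}}(b)$. Polynomially many samples estimate every factor within $1\pm\varepsilon/(10(r+2))$. To sample from $\pi_\lambda$, draw $x$ from the final distribution and accept it with probability $(\lambda/w)^x$, trying $O(\log(2/\varepsilon))$ times.

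By Hoeffding's inequality, $\mathrm{poly}(N,L,1/\varepsilon)$ samples of inverse polynomial accuracy make all estimates in steps 2 and 3 accurate, except with probability $\varepsilon/10$. We abort if step 2 exceeds the bound on $r$. By Corollary 1, each sample costs $N^{O(\log N)}\mathrm{poly}(L,1/\varepsilon)$. ∎

**Remark.** The only source of superpolynomial time is the value of $\ell$ in Lemma 4. If $B$ takes at most three values, split each node at its *last* link of least value and list the positions in their order along the path. A second child is then a leaf or has larger $\beta$ than its parent, so $\ell=3$ suffices. Step 1 needs no normalization and uses only such weights. It therefore yields an FPRAS for $|\Omega(b)|$, the number of multigraphs with loops that have any prescribed degrees given in unary.

## 5 Extensions

We now return to general dependency graphs.

### 5.1 Bounded Vertex Cover

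**Proof of Theorem 1(a).** First let the variables be independent, with bin probabilities $p_{ij}$. Take $U=[n]\times[d+1]$, and let $\mu$ have generating polynomial $\prod_i\sum_jp_{ij}\xi_{ij}$. This is log-concave.

Call $S\subseteq U$ independent if, for each $0\le j\le d$, at most $n-c_j$ of its elements have second coordinate above $j$. The constraints are nested, so they define a matroid, and its rank is $n$. Let $\nu$ be the indicator of the bases of its dual. The generating polynomial of $\nu$ is log-concave by [1]. A placement of the variables into bins is a basis of the matroid exactly when every $h_j\ge0$. Hence
$$F_{\mathcal C}(\mathbf t)=\sum_S\mu(S)\,\nu(U\setminus S),$$
and the theorem of Chen and Liu applies.

In general, find a vertex cover of bounded size and enumerate its polynomially many assignments. Given an assignment, all the variables are independent, those in the cover being constant. The probability of the assignment and the conditional laws can be computed exactly. Estimate each conditional value of $F_{\mathcal C}(\mathbf t)$, using medians to lower the failure probability, and take the weighted sum. ∎

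### 5.2 Lower Bounds

All our reductions constrain every rank, so $d=n$ and $c_j=j$. They rest on one observation: *if $\sum_iX_i=\sum_jt_j$, then $X_{(j)}\le t_j$ holds for all $j$ exactly when the sorted sample equals $\mathbf t$.*

**Proof of Theorems 1(b) and 2(b).** For triples we use 3-Partition, which is strongly NP-complete [9, SP15]. It asks whether $3m$ positive integers with sum $ms$ can be divided into triples with sum $s$. Let $\mathbf t$ be their sorted list. Let the $m$ clusters be independent and uniform on the triples of positive integers with sum $s$. By the observation, $F_{\mathcal C}(\mathbf t)>0$ exactly when a division exists.

For pairs we use Numerical Matching with Target Sums, also strongly NP-complete [9, SP17]. It asks whether two lists of $m$ positive integers can be matched so that the $i$th pair has sum $s_i$. We may assume that the totals agree. Add a constant larger than twice every input number to each entry of the second list and to each target. Two entries can then add up to a target only if they come from different lists.

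Let $\mathbf t$ be the sorted union of the lists. Independently for each $i$, let $X_{2i-1}$ be uniform on $[s_i-1]$, and put $X_{2i}=s_i-X_{2i-1}$. Again $F_{\mathcal C}(\mathbf t)>0$ exactly when the answer is yes.

This model is a Markov random field on $m$ disjoint edges. A class with unbounded vertex cover number has graphs with arbitrarily large matchings. If it is closed under subgraphs, it contains this graph for every $m$. ∎

The reduction for triples also covers time-homogeneous Markov chains. Let a state consist of a triple and an index in $[3]$. The chain starts at index 1, advances the index, and draws a new triple after every third value. Give each state the value of its indexed entry, minus a distinct offset in $[0,1)$. The offsets do not affect comparisons with integer thresholds.

Finally, exact evaluation is #P-hard even for independent variables. Given a 0/1 matrix $(a_{ij})$ with no zero row, let $\mathbb P(X_i=j)$ be proportional to $a_{ij}\gamma^j$, and let $t_j=j$. Then $F_{\mathcal C}(\mathbf t)\prod_i\sum_ja_{ij}\gamma^j$ is a polynomial in $\gamma$ with integer coefficients in $[0,n^n]$. By the observation, its coefficient of $\gamma^{n(n+1)/2}$ is the permanent, which is #P-hard [19]. One evaluation at $\gamma=n^n+1$ recovers it.

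## 6 Conclusion

For Markov random fields with arbitrary potentials, bounded vertex cover number is exactly the condition under which the joint distribution of arbitrarily many order statistics has an FPRAS, unless NP has randomized polynomial-time algorithms. Among identically distributed clusters, pairs admit a quasi-polynomial scheme, while triples are NP-hard. The scheme comes from reading the spills between bins as edge multiplicities, and it applies to all weighted multigraphs with prescribed degrees. Its exponents are large, and we make no claim of practical speed. Whether Theorem 3, and with it Theorem 2(a), can be made polynomial remains open.

## References

1. N. Anari, S. Oveis Gharan and C. Vinzant, *Log-concave polynomials, entropy, and a deterministic approximation algorithm for counting bases of matroids*, FOCS (2018).
2. R. B. Bapat and M. I. Beg, *Order statistics for nonidentically distributed variables and permanents*, Sankhyā A, 51 (1989), pp. 79–93.
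3. C. G. Boncelet Jr., *Algorithms to compute order statistic distributions*, SIAM J. Sci. Stat. Comput., 8 (1987), pp. 868–876.
4. X. Chen and K. Liu, *An FPRAS for counting common bases of two matroids*, arXiv:2610.06724.
5. Z. Chen and Y. Gu, *Fast sampling of b-matchings and b-edge covers*, SODA (2024).
6. J. Edmonds, *Paths, trees, and flowers*, Canad. J. Math., 17 (1965), pp. 449–467.
7. R. Galgana, A. Greenwald and T. Oyakawa, *A dynamic programming algorithm to compute joint distribution of order statistics on graphs*, arXiv:2111.10939.
8. R. Galgana, C. Shi, A. Greenwald and T. Oyakawa, *A dynamic program for computing the joint cumulative distribution function of order statistics*, SIAM ACDA (2021).
9. M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman (1979).
10. N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali, *Transport proofs of some discrete variants of the Prékopa–Leindler inequality*, arXiv:1905.04038.
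11. M. Jerrum, A. Sinclair and E. Vigoda, *A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries*, J. ACM, 51 (2004), pp. 671–697.
12. H. M. Kiah, A. Vardy and H. Yao, *Computing permanents on a trellis*, arXiv:2107.07377.
13. J. Leake and M. Mohammadi Yekta, *Log-concavity and approximate counting for totally unimodular polytopes*, arXiv:2609.39917.
14. C. Liu and B. Meng, *A simplified proof of the FPRAS for counting perfect matchings*, arXiv:2610.26803.
15. OpenAI, *Approximate counting of common bases of two matroids*, preprint, github.com/openai/math (2026).
16. OpenAI, *A fully polynomial randomized approximation scheme for perfect matchings in general graphs*, preprint, github.com/openai/math (2026).
17. OpenAI, *An FPRAS for cell-bounded contingency tables*, preprint, github.com/openai/math (2026).
18. B. A. Slomka, *A remark on discrete Brunn–Minkowski type inequalities via transportation of measure*, arXiv:2008.00738.
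19. L. G. Valiant, *The complexity of computing the permanent*, Theoret. Comput. Sci., 8 (1979), pp. 189–201.
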